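\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bx}{\mathbf x}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ft}{\overline F}
\newcommand{\di}{\,\mathrm d}

\title{A dimension-free bound for semiparametric Cross Entropy\\ at typical rarity levels of independent sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

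\begin{document}
\maketitle

\begin{abstract}
The semiparametric Cross Entropy method estimates $\ell=\Pm(X_1+\cdots+X_d>\gamma)$ by sampling from the product of the marginals of the zero-variance density. Let $D(s)$ be the Kullback--Leibler divergence of the zero-variance density from this product at the rarity level $s=\ln(1/\ell)$. We prove that $\int_0^L D(s)\di s\le\int_0^L\ln(1+s)\di s$ for every $L$, every $d$ and all independent summands with densities. Nothing is assumed about tails or moments. Hence, at all but a fraction $\delta$ of the levels in $[0,L]$, the method attains mean absolute relative error $\varepsilon$ with a number of replications that is independent of $d$ and polynomial in $L$, of degree $O(1/(\varepsilon\delta))$. The marginals may be estimated from a stationary pilot run of length $O(\tau d^2(1+L)/\varepsilon^2)$, where $\tau$ bounds its autocorrelation time. Examples show that the inequality is asymptotically sharp, that exceptional levels occur for Weibull sums with large $d$, and that the dependence of the degree on $\delta$ is optimal up to a logarithmic factor. We also give a related bound for randomly shifted increasing events of vector sums.
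\end{abstract}

\section{Introduction}

We study the estimation of a small probability
\[
\ell=\Pm(S>\gamma),\qquad S=S(\bX)=X_1+\cdots+X_d,
\]
where the jumps $X_1,\dots,X_d$ are independent and have densities. Importance sampling schemes for $\ell$ are usually designed around the way in which the sum becomes large, and this depends on the tails of the jumps. Botev, Ridder and Rojas-Nandayapa \cite{BRR} proposed a scheme that needs no such knowledge. Their semiparametric Cross Entropy (CE) method estimates the marginals of the law of $\bX$ given $S>\gamma$ from a Markov chain pilot run, and then samples the jumps independently from these marginals.

Their experiments suggest that this one procedure works across light and heavy tails. Their analysis concerns identically distributed jumps from three classes of distributions, with $d$ fixed and the marginals known exactly. They leave the effect of the pilot run open. Behind their work lies a more basic question: how much dependence can a tail event create among the terms of an arbitrary independent sum?

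We answer this question for typical thresholds. Index the threshold by its \emph{level} $s=\ln(1/\ell)$, and let $D(s)$ be the Kullback--Leibler divergence of the conditional law from the product of its marginals. Trivially $D(s)\le s$, and at particular levels $D(s)$ can be of order $s$. Our main result, Theorem~\ref{thm:main}, is that nevertheless
\begin{equation}\label{eq:main}
\int_0^L D(s)\di s\;\le\;\int_0^L\ln(1+s)\di s\qquad\text{for all }L>0.
\end{equation}
On average over levels, the dependence is thus at most about $\ln\ln(1/\ell)$, whatever the number of jumps and whatever their distributions. The proof applies the subadditivity of entropy to a change of measure under which all levels up to $L$ are equally likely. It uses no tail asymptotics.

Theorem~\ref{thm:est} converts \eqref{eq:main} into a finite-sample guarantee for the estimator of \cite{BRR}, including the error of the pilot run. At most levels, a number of replications polynomial in $\ln(1/\ell)$ and independent of $d$ achieves a prescribed accuracy. Accuracy here means mean absolute relative error; we make no claim about the second moment. The required pilot length is proportional to the autocorrelation time of the chain, which we treat as a parameter. Theorem~\ref{thm:vec} extends the entropy bound to increasing, possibly non-convex, events of a vector sum, on average over shifts of the event.

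Approximate independence under conditioning is the subject of the Gibbs conditioning principle \cite{Csiszar,DZ}. In its classical form the jumps have one fixed light-tailed law and the limit is an exponential tilt. Cator and Ferrari \cite{CF} treat non-identical log-concave jumps, and Armend\'ariz and Loulakis \cite{AL} treat subexponential jumps in the regime of one big jump. The closest work we know is by Balsubramani \cite{Bal}, who studies the quantity $D$ for independent identically distributed samples. He bounds it for convex events on a finite alphabet, with a term proportional to the alphabet size times $\ln d$. He also computes its limit for half-spaces in the central limit regime, and shows that separated modes of comparable probability make it large. Beh and Morio \cite{BM} observe, in a light-tailed setting, that the marginals carry most of the divergence for a half-space. Each of these upper bounds restricts the law of the jumps or the regime. The general theorems of Eldan and Gross \cite{EG} and Austin \cite{Austin} describe Gibbs measures of low complexity by mixtures of product measures, whereas \eqref{eq:main} concerns a single product.

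That the Kullback--Leibler divergence governs the sample size of importance sampling is due to Chatterjee and Diaconis \cite{CD}; see \cite{BFMS} for refinements for rare events. Error criteria that are not based on the variance are discussed in \cite{BHLZ,TR}.

Section~\ref{sec:CE} recalls the method. Section~\ref{sec:ex} presents three examples which show how far a general theorem can go. Section~\ref{sec:rob} states and proves the theorems, and Section~\ref{sec:con} concludes. The longer computations for the examples are in the Appendix.

\section{Cross Entropy method}\label{sec:CE}

\subsection{Levels and cross entropy distance}

Except in Remark~\ref{rem:atoms} and Section~\ref{sec:vec}, we work under the following assumption.

\begin{assumption}\label{as:jumps}
The jumps $X_1,\dots,X_d$, $d\ge2$, are independent real random variables with densities $f_1,\dots,f_d$.
\end{assumption}

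Write $f=\prod_i f_i$, $\Ft_i(x)=\Pm(X_i>x)$ and $\Lambda(\gamma)=-\ln\Pm(S>\gamma)$. Every $s>0$ equals $\Lambda(\gamma)$ for some $\gamma$, and $s$ determines the event $\{S>\gamma\}$ up to a null set. The zero-variance density at level $s$ is
\[
\pi_s(\bx)=e^{s}\,\II\{S(\bx)>\gamma\}\,f(\bx).
\]
Let $\pi_{s,i}$ be its marginals and $g_s=\prod_i\pi_{s,i}$. We drop the subscript $s$ when the level is fixed. With $\KL(p\|q)=\int p\ln(p/q)$, put
\[
D(s)=\KL(\pi_s\|g_s),\qquad K(s)=\sum_{i=1}^d\KL(\pi_{s,i}\|f_i).
\]
The quantity $D(s)$ is also known as the total correlation of $\pi_s$. For any product density $q=\prod_iq_i$,
\[
\KL(\pi_s\|q)=D(s)+\sum_i\KL(\pi_{s,i}\|q_i).
\]
Hence $g_s$ is the CE-optimal product density \cite[Lemma 1]{BRR}. The choice $q=f$ gives the standard identity (see \cite{Bal,Csiszar})
\begin{equation}\label{eq:split}
s=D(s)+K(s).
\end{equation}

\subsection{Semiparametric importance sampling}

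Let $\bX_1,\dots,\bX_n$ be a pilot sample from $\pi$, and let the subscript $-i$ denote omission of coordinate $i$. The method of \cite{BRR} estimates the marginals by
\[
\widehat\pi_i(y)=\frac1n\sum_{k=1}^n\pi(y\mid\bX_{k,-i}),
\]
where
\begin{equation}\label{eq:cond}
\pi(y\mid\bx_{-i})=\frac{f_i(y)\,\II\{y>c\}}{\Ft_i(c)},\qquad c=\gamma-\sum_{j\ne i}x_j .
\end{equation}
It then draws $\bY_1,\dots,\bY_m$ independently from $\widehat g=\prod_i\widehat\pi_i$ and returns
\begin{equation}\label{eq:est}
\widehat\ell=\frac1m\sum_{j=1}^m\II\{S(\bY_j)>\gamma\}\frac{f(\bY_j)}{\widehat g(\bY_j)}.
\end{equation}
By a \emph{product-form estimator} we mean \eqref{eq:est} with any product density in place of $\widehat g$. We measure accuracy by
\[
\Err=\E\big|\widehat\ell/\ell-1\big|.
\]
This includes the randomness of the pilot, and any bias that arises if $\widehat g$ vanishes on part of the event.

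\begin{assumption}\label{as:pilot}
Each $\bX_k$ has density $\pi$, and for every $\varphi\in L^2(\pi)$,
\[
\Var\Big(\frac1n\sum_{k=1}^n\varphi(\bX_k)\Big)\le\frac\tau n\Var_\pi\varphi .
\]
\end{assumption}

An independent sample has $\tau=1$. A stationary Markov chain whose transition operator has norm $\beta<1$ on the centred functions in $L^2(\pi)$ has $\tau=(1+\beta)/(1-\beta)$. The constant $\tau$ may depend on the jumps and on the level.

\section{Examples}\label{sec:ex}

The first example shows that the right side of \eqref{eq:main} has the correct order and leading constant.

\begin{example}[Exponential case]\label{ex:exp}
Take two standard exponential jumps, so that $s=\gamma-\ln(1+\gamma)$. Each marginal is $\pi_i(x)=f_i(x)e^{s-(\gamma-x)_+}$, which equals $1/(1+\gamma)$ on $(0,\gamma)$. Therefore $K(s)=2s-\gamma^2/(1+\gamma)$, and \eqref{eq:split} gives
\[
D(s)=\ln(1+\gamma)-\frac{\gamma}{1+\gamma}\ge\ln(1+s)-1 .
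\]
\end{example}

In the other two examples the event can occur in two very different ways with comparable probabilities. The next lemma shows that no product density covers both.

\begin{lemma}\label{lem:phases}
Let $T=T_1+\cdots+T_d$. Suppose that the $T_i$ are independent given $\bX$, that the conditional law of $T_i$ depends only on $X_i$, and that $T_i$ lies in a fixed interval of length one. Suppose also that, for some $a$ and some $\Delta>0$, both $\{T\le a\}$ and $\{T\ge a+\Delta\}$ have probability at least $\rho$ when $\bX\sim\pi_s$. Put $N=\Delta^2/(2d)$. Then $D(s)\ge\rho N-\ln2$, and every product-form estimator has $\Err\ge\rho-me^{-N}$.
\end{lemma}

\begin{proof}
Under a product density $q$ the $T_i$ are independent. By Hoeffding's inequality one of the two events, say $E$, has $q(E)\le e^{-N}$. The data processing inequality gives $\KL(\pi_s\|q)\ge\rho N-\ln2$.

Attach a copy of $T$ to each replication, and let $A$ be the event that no replication falls in $E$. Then
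\[
\Err\ge\Pm(A)-\E[\widehat\ell/\ell;A]\ge1-me^{-N}-\pi_s(E^c).
\]
If $q$ is random, we condition on it.
\end{proof}

\begin{example}[Weibull case]
Let $\Ft_i(x)=e^{-x^\alpha}$, $x>0$, with $0<\alpha<1$. For large $d$ there is a threshold at which the dominant mechanism changes from a small drift of all jumps to a weaker drift combined with one big jump. There the method fails.

\begin{proposition}\label{prop:weibull}
For these jumps there are a constant $c=c(\alpha)>0$ and levels $s_d\asymp d^{\alpha/(2-\alpha)}$ with the following property. For all large $d$ and all $s\in[s_d-\frac14,s_d]$, we have $D(s)\ge cs$, and every product-form estimator with $m\le e^{cs}$ has $\Err\ge\frac14$.
\end{proposition}

The proof is in the Appendix. A bound $D(s)=o(s)$ that is uniform in $d$ must therefore exclude some levels, even for one fixed jump distribution.
\end{example}

\begin{example}[Many exceptional levels]
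By \eqref{eq:main} and Markov's inequality, $D(s)>t\ln(1+L)$ on at most a fraction $1/t$ of $[0,L]$. One might hope that this fraction tends to zero as $L\to\infty$ for some fixed $t$. It need not.

\begin{proposition}\label{prop:many}
There is an absolute constant $c>0$ with the following property. For every integer $r\ge4$ there are arbitrarily large $L$, and jumps satisfying Assumption~\ref{as:jumps} that depend on $r$ and $L$, such that on a subset of $[0,L]$ of measure at least $cL/r$,
\[
D(s)\ge\frac{cr}{\ln r}\,\ln L ,
\]
and every product-form estimator with $m\le L^{cr/\ln r}$ has $\Err\ge\frac17$.
\end{proposition}

This too is proved in the Appendix. To succeed outside a fraction $\delta$ of the levels, a product-form estimator may thus need $m=L^t$ with $t$ of order at least $1/(\delta\ln(1/\delta))$.
\end{example}

\section{Robustness properties of the estimator}\label{sec:rob}

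\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:jumps}, for every $L>0$,
\begin{equation}\label{eq:global}
\int_0^LD(s)\di s\le(1+L)\ln(1+L)-L=\int_0^L\ln(1+s)\di s .
\end{equation}
Moreover, for every $L>0$ and $w>0$,
\begin{equation}\label{eq:local}
\frac1w\int_0^Le^{-(L-s)/w}D(s)\di s\le\frac Lw+\ln(1+w).
\end{equation}
\end{theorem}

The second inequality localizes the first. Consider any window $[L-w,L]$ whose length $w\le L$ tends to infinity, however slowly. Then $D(s)=o(L)$ outside a vanishing fraction of the window, uniformly over $d$ and the laws of the jumps. For $w\ge1$, Proposition~\ref{prop:weibull} with $L=s_d$ shows that the term $L/w$ is needed, up to a constant factor.

\begin{theorem}\label{thm:est}
Under Assumptions~\ref{as:jumps} and~\ref{as:pilot}, the estimator \eqref{eq:est} at level $s$, with $m\ge2$, satisfies
\begin{equation}\label{eq:err}
\Err\le\frac{4\,(D(s)+1)}{\ln m}+4d\sqrt{\frac{\tau(s+2)}{n}} .
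\end{equation}
In particular, let $\varepsilon,\delta\in(0,1)$ and $L>0$. At every level in $(0,L]$ outside a set of Lebesgue measure at most $\delta L$, we have $\Err\le\varepsilon$ whenever
\[
m\ge\big(e(1+L)\big)^{8/(\varepsilon\delta)}\qquad\text{and}\qquad n\ge64\,\tau d^2(L+2)/\varepsilon^2 .
\]
\end{theorem}

For fixed $\varepsilon<1/7$, Proposition~\ref{prop:many} shows that the factor $1/\delta$ in the exponent is optimal up to $\ln(1/\delta)$. We prove the two theorems in turn and then consider vector sums.

\subsection{The average cross entropy distance}

Let $\Lambda_i(y)=-\ln\Pm(S-X_i>y)$ and define
\[
V=\Lambda(S),\qquad V_i=\Lambda_i(S-X_i).
\]
Thus $V$ is the level reached by the sum, and $V_i$ is the level reached by the sum without its $i$th jump, each measured on its own scale. By the probability integral transform, $V,V_1,\dots,V_d$ are all standard exponential. Also, $V_i$ is a function of $\bX_{-i}$.

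The first lemma expresses $K(s)$ through the drop in level caused by deleting a jump. It is the only step that uses the additive form of $S$.

\begin{lemma}\label{lem:drop}
For every $s>0$,
\[
e^{-s}K(s)=\sum_{i=1}^d\E\big[(V-V_i)\,\II\{V>s\}\big].
\]
\end{lemma}

\begin{proof}
Let $\Lambda(\gamma)=s$. Then $\{S>\gamma\}=\{V>s\}$ almost surely, so $\E_\pi V=s+1$ by lack of memory.

Given $X_i=x$, the same event is $\{S-X_i>\gamma-x\}$, which almost surely equals $\{V_i>\Lambda_i(\gamma-x)\}$. Since $V_i$ is independent of $X_i$ under $f$, it follows that
\[
\pi_i(x)=f_i(x)\,e^{s-\Lambda_i(\gamma-x)},\qquad \E_\pi[V_i\mid X_i]=\Lambda_i(\gamma-X_i)+1 .
\]
Hence
\[
\KL(\pi_i\|f_i)=s-\E_\pi\Lambda_i(\gamma-X_i)=\E_\pi[V-V_i].
\]
Sum over $i$ and multiply by $\Pm(V>s)=e^{-s}$.
\end{proof}

In particular $K$ and $D$ are continuous. Next we recall a standard form of the subadditivity of entropy. For $Z\ge0$ write $\Ent Z=\E[Z\ln Z]-\E Z\ln\E Z$.

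\begin{lemma}\label{lem:sub}
Let $Z\ge0$ be a function of independent random elements $X_1,\dots,X_d$, with $\E[Z\ln Z]<\infty$. Let $Z_i\ge0$ be a function of $\bX_{-i}$ with $\E Z_i\le\E Z$. Then
\[
\Ent Z\le\sum_{i=1}^d\E\big[Z\ln(Z/Z_i)\big].
\]
\end{lemma}

\begin{proof}
With $\bar Z_i=\E[Z\mid\bX_{-i}]$ in place of $Z_i$, this is the subadditivity of entropy \cite[Chapter 4]{BLM}. Replacing $\bar Z_i$ by $Z_i$ adds $\E[\bar Z_i\ln(\bar Z_i/Z_i)]$ to the $i$th term. Since $x\ln(x/y)\ge x-y$, this is at least $\E Z-\E Z_i\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $a\ge0$, put $\kappa=1+a$, and define
\[
u(v)=\exp\big(\kappa(v\wedge L)-aL\big),\qquad \omega(s)=e^{-a(L-s)} .
\]
For $a=0$, tilting by $u(V)$ makes the density of $V$ constant on $[0,L]$. This is the flat-histogram weighting used in multicanonical simulation \cite{BN}.

We have $u(s)e^{-s}=\omega(s)$ on $[0,L]$ and $u(L)\Pm(V>L)=1$. Therefore
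\[
z:=\E u(V)=1+\int_0^L\omega(s)\di s
\]
and
\begin{equation}\label{eq:entexact}
\Ent u(V)=\kappa\int_0^Ls\,\omega(s)\di s+\kappa L-aLz-z\ln z .
\end{equation}

Because $V_i$ has the same law as $V$, Lemma~\ref{lem:sub} applies with $Z=u(V)$ and $Z_i=u(V_i)$. It gives
\[
\Ent u(V)\le\kappa\sum_i\E\big[u(V)\,(V\wedge L-V_i\wedge L)\big].
\]
We may remove the truncation at $L$. Indeed, $v=v\wedge L+(v-L)_+$, and
\[
\E\big[u(V)(V_i-L)_+\big]\le u(L)\,\E(V_i-L)_+=u(L)\,\E(V-L)_+=\E\big[u(V)(V-L)_+\big].
\]
Now write $u(V)=u(0)+\int_0^L\kappa u(s)\,\II\{V>s\}\di s$. The constant $u(0)$ contributes nothing, since $\E[V-V_i]=0$. By Fubini's theorem and Lemma~\ref{lem:drop},
\begin{equation}\label{eq:entbound}
\Ent u(V)\le\kappa\sum_i\E\big[u(V)(V-V_i)\big]=\kappa^2\int_0^L\omega(s)K(s)\di s .
\end{equation}

Substitute $K(s)=s-D(s)$ in \eqref{eq:entbound} and compare with \eqref{eq:entexact}. Since $\kappa^2-\kappa=\kappa a$, we obtain
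\[
\kappa^2\int_0^L\omega(s)D(s)\di s\le\kappa a\int_0^Ls\,\omega(s)\di s-\kappa L+aLz+z\ln z .
\]
Integration by parts gives $a\int_0^Ls\,\omega(s)\di s=L-(z-1)$. Hence
\[
\kappa^2\int_0^L\omega(s)D(s)\di s\le z\,(aL+\ln z)-\kappa(z-1).
\]
For $a=0$ we have $\omega=1$ and $z=1+L$, which yields \eqref{eq:global}. For $a=1/w$ we have $1\le z\le1+w=\kappa w$, which yields \eqref{eq:local}.
\end{proof}

One consequence is a Gibbs conditioning principle, on average over levels, for an arbitrary jump density.

\begin{corollary}
Suppose in addition that the jumps are identically distributed. For $k\le d$, let $\pi_s^{(k)}$ be the density of $(X_1,\dots,X_k)$ under $\pi_s$. Then
\[
\frac1L\int_0^L\KL\big(\pi_s^{(k)}\,\big\|\,\pi_{s,1}^{\otimes k}\big)\di s\le\frac{2k}{d}\ln(1+L).
\]
\end{corollary}

\begin{proof}
Divergence from a product measure is superadditive over disjoint blocks of coordinates. By exchangeability, the integrand is therefore at most $D(s)/\lfloor d/k\rfloor$, as in \cite{Csiszar}. Apply \eqref{eq:global}.
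\end{proof}

\begin{remark}[Jumps with atoms]\label{rem:atoms}
Theorem~\ref{thm:main} holds for all independent real jumps if ties are randomized. That is, $\pi_s$ is given the density $e^s(\II\{S>\gamma\}+\theta\,\II\{S=\gamma\})$ with respect to the law of $\bX$, where $\gamma$ and $\theta\in[0,1]$ are chosen to make the total mass one.

To see this, replace $X_i$ by $(X_i,U_i)$ with independent uniform $U_i$, and order $\R^2$ lexicographically. The order is translation invariant, and $V,V_1,\dots,V_d$ are again standard exponential, so the proof is unchanged. Discarding the $U_i$ can only decrease $D(s)$.
\end{remark}

\subsection{The effect of the pilot run}

The marginals can be learned at a rate that depends on the jumps only through $s$ and $\tau$.

\begin{lemma}\label{lem:pilot}
Under Assumptions~\ref{as:jumps} and~\ref{as:pilot}, for each $i$,
\[
\E\int|\widehat\pi_i-\pi_i|\le\eta:=\sqrt{e\,\tau(s+2)/n}.
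\]
\end{lemma}

\begin{proof}
By \eqref{eq:cond}, $\pi(y\mid\bx_{-i})$ is at most the hazard rate $f_i(y)/\Ft_i(y)$. Its mean under $\pi$ is $\pi_i(y)$. So $\widehat\pi_i(y)$ is unbiased, and
\[
\Var\widehat\pi_i(y)\le\frac\tau n\,\pi_i(y)\frac{f_i(y)}{\Ft_i(y)} .
\]
Put $b=1/(s+2)$. Two applications of the Cauchy--Schwarz inequality give
\[
\Big(\E\int|\widehat\pi_i-\pi_i|\Big)^2\le\frac\tau n\Big(\int\sqrt{\pi_if_i/\Ft_i}\Big)^2\le\frac\tau n\int f_i\Ft_i^{\,b-1}\int\pi_i\Ft_i^{\,-b}.
\]
The first integral on the right equals $1/b$. Under $\pi$, the variable $\Ft_i(X_i)$ has a density on $(0,1)$ bounded by $e^s$. So the second integral is at most
\[
e^s\int_0^{e^{-s}}x^{-b}\di x=\frac{e^{bs}}{1-b}\le e^{b(s+2)}=e.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
We start with the truncation argument of \cite{CD}. Condition on the pilot and let $G=\{\pi\le2\sqrt m\,\widehat g\}$. The ratio $\widehat\ell/\ell$ is the average of the $m$ weights $\pi(\bY_j)/\widehat g(\bY_j)$. The contribution of the points in $G$ has mean $\pi(G)$ and variance at most $2/\sqrt m$. The remaining contribution is nonnegative and has mean at most $\pi(G^c)$. Thus
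\begin{equation}\label{eq:trunc}
\Err\le\sqrt2\,m^{-1/4}+2\,\E\,\pi(G^c).
\end{equation}

Let $\bX\sim\pi$ be independent of the pilot. If $\bX\notin G$, then either $\pi(\bX)>\sqrt m\,g(\bX)$ or $\widehat g(\bX)<g(\bX)/2$.

Since $(\ln x)_+\le x/e$, the negative part of $\ln(\pi/g)(\bX)$ has mean at most $1/e$. Its positive part therefore has mean at most $D(s)+1/e$. By Markov's inequality the first event has probability at most $2(D(s)+1/e)/\ln m$.

For the second event put $\xi_i=(1-\widehat\pi_i(X_i)/\pi_i(X_i))_+$. Lemma~\ref{lem:pilot} gives $\E\xi_i\le\eta/2$. Also
\[
\widehat g(\bX)/g(\bX)\ge\prod_i(1-\xi_i)\ge1-\sum_i\xi_i ,
\]
so the second event has probability at most $d\eta$.

Insert both bounds in \eqref{eq:trunc} and use $m^{1/4}\ge(e/4)\ln m$. This gives
\[
\Err\le\frac{4\big(D(s)+(1+\sqrt2)/e\big)}{\ln m}+2d\eta ,
\]
which implies \eqref{eq:err}.

Finally, \eqref{eq:global} shows that $D(s)\le\ln(1+L)/\delta$ outside a subset of $(0,L]$ of measure at most $\delta L$. At these levels the stated values of $m$ and $n$ make each term of \eqref{eq:err} at most $\varepsilon/2$.
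\end{proof}

\begin{remark}[Burn-in]
Given the pilot, the mean absolute relative error lies in $[0,2]$. Suppose the law of the pilot is within total variation distance $\zeta$ of a law satisfying Assumption~\ref{as:pilot}. Then \eqref{eq:err} holds with an extra term $2\zeta$.
\end{remark}

\begin{remark}[Fixed dimension]
For fixed $d$ no level needs to be excluded. If $S(\bx)>\gamma$, then $\prod_i\Ft_i(x_i)\le\ell$. Hence the hazard rate twist $q=\prod_i\theta f_i\Ft_i^{\,\theta-1}$ of \cite{JS}, with $0<\theta\le1$, satisfies $\pi/q\le\theta^{-d}e^{\theta s}$. Taking $\theta=d/(d+s)$ gives
\[
D(s)\le\KL(\pi\|q)\le d+d\ln(1+s/d).
\]
By \eqref{eq:err}, a number of replications polynomial in $s$ then suffices at every level, with a degree that grows with $d$.
\end{remark}

\subsection{Vector sums and non-convex events}\label{sec:vec}

Now let $X_1,\dots,X_d$ be independent random vectors in $\R^k$ with arbitrary laws. Let $B\subset\R^k$ be an increasing Borel set: if $x\in B$ and $y\ge x$ coordinatewise, then $y\in B$. An example is the event that at least one of $k$ portfolios, built on common independent risks, exceeds its reserve.

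We replace the average over levels by an average over shifts of $B$. Assume that $\Lambda(t)=-\ln\Pm(S\in B+t)$ is finite for all $t\in\R^k$. Let $\pi_t$ be the law of $\bX$ given $S\in B+t$, and let $D(t)$ be its divergence from the product of the laws of $X_1,\dots,X_d$ under $\pi_t$. Write $|\cdot|$ for the $\ell^1$ norm.

\begin{theorem}\label{thm:vec}
Let $w>0$ and $\lambda(t)=(2w)^{-k}e^{-|t|/w}$. In the setting above, suppose that
\[
\bar s=\int\lambda(t)\Lambda(t)\di t\qquad\text{and}\qquad M=\int\lambda(t)\,\E_{\pi_t}\sum_i|X_i|\di t
\]
are finite. Then
\[
\int\lambda(t)D(t)\di t\le k\big(2+\ln(2+2\bar s)\big)+\frac Mw .
\]
\end{theorem}

For jumps with nonnegative coordinates, $\sum_i|X_i|=|S|$. Then $w/M$ is the size of the shift relative to that of the sum, and $d$ does not appear. If this relative size is at least $1/\ln(2+\bar s)$, the average of $D$ is $O(k\ln(2+\bar s))$.

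\begin{proof}
Let $\Lambda_i(t)=-\ln\Pm(S-X_i\in B+t)$ and define
\begin{align*}
h(t,\bx)&=\lambda(t)\,e^{\Lambda(t)}\,\II\{S(\bx)\in B+t\},\\
h_i(t,\bx)&=\lambda(t-x_i)\,e^{\Lambda_i(t-x_i)}\,\II\{S(\bx)\in B+t\},
\end{align*}
with $h_i=0$ where $\Lambda_i(t-x_i)=\infty$. Let $Q$ be the law of $(T,\bX)$ when $T$ has density $\lambda$ and $\bX\sim\pi_T$. Then $h$ is the density of $Q$ with respect to $\mathrm dt\otimes\Pm$, and $h_i>0$ almost surely under $Q$.

Put $Z=\int h(t,\bX)\di t$ and $Z_i=\int h_i(t,\bX)\di t$. The substitution $t\mapsto t+X_i$ shows that $Z_i$ is a function of $\bX_{-i}$ and that $\E Z_i\le1=\E Z$. By convexity, $\E[Z\ln Z]\le\bar s$. Lemma~\ref{lem:sub} and the log-sum inequality now give
\[
\E_Q\ln Z=\Ent Z\le\sum_i\E\big[Z\ln(Z/Z_i)\big]\le\sum_i\E_Q\ln(h/h_i).
\]
The $i$th marginal of $\pi_t$ has density $e^{\Lambda(t)-\Lambda_i(t-x_i)}$ with respect to the law of $X_i$. Also $\ln(\lambda(t)/\lambda(t-x_i))\le|x_i|/w$. The analogue of \eqref{eq:split} therefore yields
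\begin{equation}\label{eq:vecup}
\E_Q\ln Z\le\bar s-\int\lambda(t)D(t)\di t+\frac Mw .
\end{equation}

For a lower bound, let $b>0$ and $\mathbf 1=(1,\dots,1)$. Restrict the integral defining $Z$ to the cube $T-b\mathbf 1\le t\le T$. Since $B$ and $\Lambda$ are increasing, $Q$-almost surely
\[
Z\ge b^k\,\lambda(T)\,e^{-kb/w}\,e^{\Lambda(T-b\mathbf 1)} .
\]
We have $\E_Q\ln\lambda(T)=-k\ln(2ew)$ and
\[
\E_Q\Lambda(T-b\mathbf 1)=\int\lambda(t+b\mathbf 1)\Lambda(t)\di t\ge(1-kb/w)\,\bar s .
\]
With $b=w/(1+\bar s)$ this gives $\E_Q\ln Z\ge\bar s-k\big(2+\ln(2+2\bar s)\big)$. Compare with \eqref{eq:vecup}.
\end{proof}

\section{Conclusions}\label{sec:con}

For sums of independent jumps, the product of the conditional marginals is within about $\ln\ln(1/\ell)$ of the zero-variance density, on average over levels and in every dimension. This explains, without reference to tail classes, why one procedure can serve for both light and heavy tails. At exceptional levels every product density can fail. Theorem~\ref{thm:main} bounds the measure of these levels, and the examples show that the bound is close to the best possible.

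Three questions remain. Our results do not identify whether a given threshold is exceptional. We have not bounded the autocorrelation time $\tau$ of any particular sampler. Finally, we do not know the best dependence on $\varepsilon$ in Theorem~\ref{thm:est}.

\section{Appendix}

\subsection{Proofs for the Weibull case}

We use the following form of Nagaev's asymptotics, given in \cite[Theorem 3]{BKLP}. Let $W_1,W_2,\dots$ be independent and identically distributed, bounded below, with variance $\sigma_W^2$ and $\ln\Pm(W_1\ge x)\sim-x^\alpha$. Put
\[
b=d^{1/(2-\alpha)},\qquad N_d=b^2/d=d^{\alpha/(2-\alpha)},\qquad W^*=\frac1b\sum_{i=1}^d(W_i-\E W_i).
\]
Then, as $d\to\infty$,
\begin{equation}\label{eq:nagaev}
-\frac1{N_d}\ln\Pm(W^*\ge x)\to J_W(x):=\min_{u\ge0}\Big\{u^\alpha+\frac{(x-u)_+^2}{2\sigma_W^2}\Big\}.
\end{equation}
The cited theorem covers $x>0$, and the central limit theorem covers $x\le0$. By monotonicity and the continuity of $J_W$, the convergence is locally uniform.

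\begin{proof}[Proof of Proposition~\ref{prop:weibull}]
\emph{Step 1: a bounded component of each jump.} Let $f_1$ be the Weibull density and let $A$ denote convolution with the uniform density on $[0,1]$. On $(0,\infty)$ the function $f_1$ is positive, continuous and decreasing, and $f_1(x-1)/f_1(x)\to1$. Hence $Af_1\le Cf_1$ for some $C$. Put $\beta=1/(2C)$ and
\[
f_Y=(1+\beta)\sum_{j\ge0}(-\beta A)^jf_1 .
\]
The terms alternate in sign, and each is at most half the previous one in absolute value. So
\[
f_1/2\le f_Y/(1+\beta)\le f_1,\qquad f_1=(f_Y+\beta Af_Y)/(1+\beta).
\]
We may therefore write $X_i=Y_i+Z_i$, with all the $Y_i$ and $Z_i$ independent. Here $Y_i$ has density $f_Y$, and $Z_i$ is uniform on $[0,1]$ with probability $\beta/(1+\beta)$ and zero otherwise.

The limit \eqref{eq:nagaev} applies to $X^*$ and $Y^*$. For $Z^*=X^*-Y^*$, Bernstein's inequality gives, for each $t>0$,
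\[
\Pm(\pm Z^*\ge t)\le\exp\big(-(1+o(1))N_d\,t^2/(2\sigma_Z^2)\big).
\]

\emph{Step 2: the conditional location of $Z^*$.} For $x>0$ let
\[
\Psi_x(t)=\frac{t^2}{2\sigma_Z^2}+J_Y(x-t)-J_X(x),\qquad\theta=\frac{\sigma_Z^2}{\sigma_X^2}.
\]
For fixed $u$, the function $t^2/(2\sigma_Z^2)+(x-t-u)_+^2/(2\sigma_Y^2)$ has minimum $(x-u)_+^2/(2\sigma_X^2)$, attained only at $t=\theta(x-u)_+$. Thus $\Psi_x\ge0$, and its zeros are the points $\theta(x-u)$ with $u$ a minimizer in $J_X(x)$.

Let $x_d\to x$. For an interval $[t,t']$,
\[
\Pm(Z^*\in[t,t'],\,X^*>x_d)\le\Pm(Z^*\in[t,t'])\,\Pm(Y^*>x_d-t').
\]
Apply this to a finite cover of a compact set by short intervals, and use Bernstein's bound for large $|Z^*|$. It follows that, given $X^*>x_d$, the distance from $Z^*$ to the zero set of $\Psi_x$ tends to zero in probability.

\emph{Step 3: the transition.} Minimizers in $J_X(x)$ lie in $[0,x]$. A point $u\in(0,x]$ does at least as well as $0$ exactly when
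\[
\sigma_X^2u^{\alpha-1}+u/2\le x .
\]
The left side is strictly convex and tends to infinity at $0$ and at $\infty$. Let $x_c$ be its minimum and $u_c$ its minimizer. Differentiation gives $x_c=u_c(2-\alpha)/(2-2\alpha)>u_c$. Hence the only minimizer in $J_X(x)$ is $0$ for $x<x_c$. At $x_c$ the minimizers are $0$ and $u_c$. As $x\downarrow x_c$, all minimizers tend to $u_c$.

Put $t_0=\theta x_c$ and $t_1=\theta(x_c-u_c)$. The function
\[
x\mapsto\Pm\big(Z^*>(t_0+t_1)/2\mid X^*>x\big)
\]
is continuous. By Step 2 it tends to $1$ for fixed $x$ slightly below $x_c$, and to $0$ for fixed $x$ slightly above. So it equals $1/2$ at some $x_d\to x_c$. By Step 2 again, the law of $Z^*$ given $X^*>x_d$ converges to the uniform law on $\{t_0,t_1\}$.

Let $s_d$ be the level of the event $\{X^*>x_d\}$. Then $s_d\sim J_X(x_c)N_d$. For $s\in[s_d-\frac14,s_d]$ we have $\pi_s\ge e^{-1/4}\pi_{s_d}$, and $e^{-1/4}/2>1/3$. For large $d$, Lemma~\ref{lem:phases} therefore applies with $T_i=Z_i$, $\rho=1/3$ and $\Delta=(t_0-t_1)b/2$. Here $N=(t_0-t_1)^2N_d/8$ is of the order of $s_d$, and both claims follow.
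\end{proof}

\subsection{Proofs for the example with many exceptional levels}

The construction imitates the low-temperature phase of the random energy model \cite{Derrida}, in which a few distant configurations share most of the mass. We use Stone's local limit theorem \cite{Stone}. It states that if $H$ is a sum of $k$ independent copies of a centred non-lattice variable with variance $\sigma^2<\infty$, then, uniformly in $x$,
\[
\sqrt{2\pi k\sigma^2}\;\Pm(x\le H<x+1)=e^{-x^2/(2k\sigma^2)}+o(1).
\]

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Fix $r\ge4$ and let $k\to\infty$. Give each $v\in\Omega=\{0,\dots,r\}^k$ the weight $W(v)=\prod_i\binom r{v_i}$. Let $p$ be a prime and $a\in\{1,\dots,p\}^k$. Call a residue $y$ \emph{split} if the congruence $a\cdot v\equiv y\pmod p$ has two solutions in $\Omega$ at $\ell^1$ distance at least $kr/16$, each carrying at least $1/5$ of the total weight of all solutions. We first find $p$ and $a$ for which a fraction of order $1/r$ of the residues are split.

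\emph{Step 1: points of comparable weight.} Let $\nu$ be the probability on $\Omega$ proportional to $W^{1/r}$. It is a product measure. Since $1\le\binom rj^{1/r}\le2$, each coordinate takes each value with probability between $1/(2(r+1))$ and $2/(r+1)$. Put
\[
H(v)=-\ln W(v)+\E_\nu\ln W,\qquad\Omega_j=\{v:j\le H(v)<j+1\}.
\]
The summands of $H$ are non-lattice, because $\ln r$ and $\ln\binom r2$ are rationally independent for $r\ge4$. Also $\nu(v)$ is proportional to $e^{-H(v)/r}$, and $e^{1/r}<2$. So Stone's theorem provides a number $A=A_k$ such that, for large $k$,
\begin{equation}\label{eq:shell}
|\Omega_j|\le2Ae^{j/r}\quad(j\in\mathbb Z),\qquad|\Omega_j|\ge A\quad(0\le j<r).
\end{equation}
Clearly $A\le(r+1)^k$. Moreover $A\to\infty$, since $\nu(\Omega_0)\asymp k^{-1/2}$ while each point has exponentially small mass.

Call a pair $\{v,v'\}$ \emph{good} if $|v-v'|\ge kr/16$, some coordinate of $v-v'$ equals $\pm1$, and some coordinate equals $\pm r$. Under $\nu\otimes\nu$ we have $\E|v_i-v_i'|\ge r/12$. So a pair fails to be good with probability exponentially small in $k$. For $0\le j<r$, the uniform law on $\Omega_j\times\Omega_j$ is at most $O(k)$ times $\nu\otimes\nu$. Each such $\Omega_j$ therefore contains at least $A^2/4$ unordered good pairs when $k$ is large.

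No third point of $\Omega$ lies on the line through a good pair. Indeed, if $v+x(v'-v)\in\Omega$, the coordinate with difference $\pm1$ forces $x$ to be an integer. The coordinate with difference $\pm r$ then forces $x\in\{0,1\}$.

\emph{Step 2: a random congruence.} Choose a prime $p\in[18rA,36rA]$, so that $p>2r^2$ for large $k$. Choose $a$ and $y$ independently and uniformly modulo $p$. Fix a good pair $\{v,v'\}\subset\Omega_j$ with $0\le j<r$.

For any third point $v''$, the vectors $v'-v$ and $v''-v$ have a nonzero $2\times2$ minor of absolute value at most $2r^2$. They are thus linearly independent modulo $p$. So the events that $v$, $v'$ and $v''$ solve the congruence are independent, each with probability $1/p$.

Let $\Xi$ be the sum of $\min\{1,e^{j+1-H(v'')}\}$ over all solutions $v''\notin\{v,v'\}$. By \eqref{eq:shell},
\[
\E[\,\Xi\mid v,v'\text{ are solutions}]\le\frac{2A}p\sum_{i\in\mathbb Z}e^{i/r}\min\{1,e^{j+1-i}\}\le\frac{2eA(r+2)}p\le\frac12 .
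\]
Hence, with probability at least $1/(2p^2)$, both $v$ and $v'$ are solutions and $\Xi<1$.

On this event the values $e^{-H}$ of all other solutions sum to less than $e^{-j-1}$, while those of $v$ and $v'$ lie in $(e^{-j-1},e^{-j}]$. So $v$ and $v'$ each carry a share of at least $1/(2+e)>1/5$, and $y$ is split. They are also the two heaviest solutions, so the events belonging to different pairs are disjoint. Summing over pairs gives
\[
\Pm(y\text{ is split})\ge r\cdot\frac{A^2}4\cdot\frac1{2p^2}\ge\frac{c_1}r,\qquad c_1=\frac1{8\cdot36^2}.
\]
Fix an $a$ for which at least a fraction $c_1/r$ of the residues are split.

\emph{Step 3: the jumps.} Put $d=kr+1$ and $R=8kr$, and define
\[
X_0=pG+U_0,\qquad X_{il}=a_iI_{il}+U_{il}\quad(1\le i\le k,\ 1\le l\le r).
\]
All the variables $G$, $I_{il}$, $U_0$, $U_{il}$ are independent. The $U$'s are uniform on $(0,1/d)$. Each $I_{il}\in\{0,1\}$ has $\Pm(I_{il}=1)/\Pm(I_{il}=0)=e^{-Ra_i}$. Finally, $\Pm(G=j)$ is proportional to $e^{-Rpj}$ for $j=0,1,\dots$.

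With $v_i=\sum_lI_{il}$ we have $\lfloor S\rfloor=a\cdot v+pG$, and the fractional part of $S$ is independent of $(I,G)$. Every value of $(I,G)$ with $\lfloor S\rfloor=y$ has probability $Ce^{-Ry}$, where $C=\Pm(\lfloor S\rfloor=0)\in[\frac12,1]$. There are at most $2^{kr}$ such values. If $y\ge krp$, then given $\lfloor S\rfloor=y$ the law of $v$ is proportional to $W$ on the solutions of $a\cdot v\equiv y$.

Take an integer $y\in[krp,2krp)$ with a split residue, and a level $s\in[Ry+1,Ry+1+R/2]$. Then
\[
\Pm(S\ge y)>e^{-s},\qquad\Pm(S\ge y+1)\le2^{kr+1}e^{-R(y+1)}=o(e^{-s}),
\]
uniformly in $y$ and $s$. So the threshold lies in $(y,y+1)$, and $\lfloor S\rfloor=y$ with $\pi_s$-probability tending to one. On that event, the condition $S>\gamma$ involves only the fractional part of $S$. Hence the two solutions $v,v'$ that make $y$ split each have $\pi_s$-probability at least $1/6$.

Apply Lemma~\ref{lem:phases} to $T=\sum_{i,l}\operatorname{sign}(v_i-v_i')I_{il}$, noting that $I_{il}$ is a function of $X_{il}$. We may take $\rho=1/6$ and $\Delta=kr/16$, so $N\ge kr/600$ for large $k$.

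Finally, let $L=2Rkrp$. The levels just considered form a subset of $[0,L]$ of measure at least $c_1L/(4r)$. Since $p\le36r(r+1)^k$, we have $\ln L\le2k\ln r$ for large $k$. Hence
\[
N\ge\frac{r}{1200\ln r}\,\ln L .
\]
For large $k$, Lemma~\ref{lem:phases} gives $D(s)\ge N/7$, and $\Err\ge1/7$ whenever $m\le e^{N/2}$.
\end{proof}

\end{document}
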